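# Multiprocessor Scheduling with Memory Constraints: Approximating the One-Shot Optimum for a Given Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling of a weighted computational DAG on processors with private caches, in the MBSP model of Papp, Böhnlein and Yzelman. We assume that a first stage has only placed the nodes on processors. The order of computations, the supersteps, the communication and the cache evictions must then be optimized together. Our benchmark is the best one-shot schedule for this placement, i.e. the best one that computes every node once.

For DAGs of bounded out-degree, we give a randomized algorithm that comes within a factor $2^{O(\sqrt{\log n\log\log n})}$ of this benchmark in quasi-polynomial time, and within $n^{\varepsilon}$ in polynomial time. The algorithm enlarges the caches by the same factor, and it recomputes values. The guarantee holds for any number of processors, arbitrary weights, and both synchronous and asynchronous cost.

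We also show that recomputation is needed for the subpolynomial guarantee, unless NP has randomized quasi-polynomial algorithms. Finding a one-shot schedule within a factor $n^{1-\varepsilon}$ of the benchmark is NP-hard. This holds even with degrees at most 2, unlimited processors, and caches that are $2^{\log^{1-\varepsilon}n}$ times larger.

## 1 Introduction

A static computation is naturally described by a Directed Acyclic Graph (DAG) of operations and data dependencies. To run it on a parallel machine, we must decide where each operation is executed, when it is executed, and which values each processor keeps in its limited cache. These decisions interact. An order that keeps all processors busy may need far more memory than is available, and an eviction on one processor may stall all the others.

Papp, Böhnlein and Yzelman [13] introduced the MBSP model to capture these effects. They proved that first computing a parallel schedule and then managing the caches can lose a linear factor, even if both stages are optimal. They concluded that guarantees require a holistic method, and developed one based on Integer Linear Programming, which is limited to small DAGs. This leaves a basic question: how much of the problem can an efficient algorithm optimize jointly, with a provable guarantee?

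Our main result is that on DAGs of bounded out-degree, everything except the placement can be optimized jointly. Given a placement, we find a schedule whose cost is within a subpolynomial factor of the best one-shot schedule for that placement, using caches that are larger by the same factor. The algorithm is randomized and runs in quasi-polynomial time. In polynomial time, the factor is $n^{\varepsilon}$ for any fixed $\varepsilon>0$. It does not depend on the number of processors, the weights, or the costs of communication and synchronization.

Our algorithm recomputes values, although the schedule it competes with does not. Our second result explains this. If the output must be one-shot, then the problem is NP-hard to approximate within $n^{1-\varepsilon}$, even with almost polynomially larger caches. Recomputation is usually seen as a way to lower the optimal cost. Here it has a different role: a good one-shot schedule exists, but an efficient algorithm needs recomputation to get close to its cost.

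We do not solve the problem of choosing the placement, and we do not compare against optimal schedules that recompute.

#### Paper organization

Section 2 reviews earlier results, and Section 3 recalls the model. Section 4 states the main theorem, and Section 5 presents the algorithm. Section 6 proves the hardness result. The proofs of the lemmas are given in Appendix A.

## 2 Related Work

The I/O cost of a DAG on one processor is modeled by the red-blue pebble game of Hong and Kung [9]. The result closest to ours is by Carpenter *et al.* [4]. For one-shot pebbling with unit weights and bounded out-degree, they obtain an $O(\log^{3/2}n)$-approximation with an $O(\log^{3/2}n)$ times larger cache. Section 6 shows that no comparable one-shot guarantee exists for multiple processors, unless P = NP.

For multiprocessor pebbling, Böhnlein *et al.* [3] analyze greedy strategies, with a ratio proportional to the in-degree times the cost of an I/O step. They also show that the total cost is APX-hard, and that the one-shot I/O cost has no finite approximation ratio. These hardness results assume the exact cache size. Memory-aware scheduling has also been studied for a single shared memory [8, 10], and the benefits of replication are analyzed in [14]. To our knowledge, no $n^{\varepsilon}$ guarantee was known for private caches and an arbitrary number of processors.

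If all memory weights are 0, our asynchronous problem becomes Unique Machine Precedence Scheduling. Davies *et al.* [5] note that this special case inherits $\log^{1-\varepsilon}n$ hardness from job shops, and they conjecture polynomial hardness. In this case, zero-weight nodes can reduce the out-degree and repeated computations can be dropped. Our theorem therefore also rules out their conjecture, unless NP = RP.

We use several known tools: the Sherali–Adams hierarchy [15], ball carving [1], and random delays [11]. Clustering an LP metric so that nodes stay with their recent ancestors is an idea of Davies *et al.* [6]. Duplicating ancestors to avoid communication goes back to [12], and replaying a computation from a checkpoint to [2]. Our hardness proof starts from a theorem of Dinur and Safra [7].

## 3 Model definition

An MBSP instance [13] consists of a DAG $G=(V,E)$ on $n$ nodes, compute weights $\omega\ge0$, memory weights $\mu\ge0$, $P$ processors with caches of size $r>0$, and parameters $g,L\ge0$. We write $\Delta$ for the maximal out-degree. We assume that there are no isolated nodes and that a valid schedule exists. In particular, each node together with its parents weighs at most $r$.

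### 3.1 Schedules and their cost

The sources start in a shared, unlimited slow memory, and the sinks must end there. A processor can load a value $x$ from slow memory, or save it from its cache, at cost $g\mu(x)$. It can compute a non-source $x$ at cost $\omega(x)$ if all parents of $x$ are in its cache. Deleting a cached value is free. The values in one cache must never weigh more than $r$.

A schedule is a sequence of supersteps, each with a compute, a save, a delete and a load phase. Deletions are also allowed in the compute phase.

- In the *synchronous* model, a phase costs the maximum over the processors, and each superstep costs an additional $L$.
- In the *asynchronous* model, each processor runs through its own steps, and a load waits until its value has first been saved. The cost is the makespan, and we set $L=0$.

The asynchronous cost of a schedule never exceeds its synchronous cost.

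### 3.2 Placements

A *placement* $\pi$ assigns a processor to every non-source node. A schedule *follows* $\pi$ if every computation of a node $x$ happens on $\pi(x)$. It is *one-shot* if each non-source is computed exactly once. We write $\mathrm{OPT}_\pi$ for the minimal cost of a one-shot schedule that follows $\pi$ with caches of size $r$.

## 4 A two-stage approach with guarantees

In the two-stage approach of [13], the first stage fixes both the placement and the timing. We let it fix only the placement.

**Theorem 4.1.** *Consider either cost model, and let $1\le h\le\sqrt{\log n}$ be an integer. There is a randomized algorithm that takes an MBSP instance and a placement $\pi$, and with probability at least $1/2$ returns a schedule that follows $\pi$, uses caches of size $\beta r$, and costs at most $\beta\cdot\mathrm{OPT}_\pi$, where*
$$\beta=\left(\Delta\cdot n^{1/h}\cdot\log^h n\right)^{O(1)} .$$
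*The schedule may recompute nodes. The running time is $n^{O(h)}$ times a polynomial in the input length.*

The hidden constants are absolute. For bounded $\Delta$, a large constant $h$ gives $\beta=O(n^\varepsilon)$, and $h\approx\sqrt{\log n/\log\log n}$ gives $\beta=2^{O(\sqrt{\log n\log\log n})}$.

On a high level, we solve a linear program that imitates a probability distribution over optimal schedules. We then split the DAG recursively into blocks of operations that typically run at about the same time, and interleave the blocks with random delays.

The difficulty is that this splitting may cut a very heavy set of edges on some processor. We therefore let each processor move its own cut backwards, and recompute the nodes in between. This creates a second difficulty: the values on the new cut may have to be saved, and their producer may have no time to do so. The producer therefore runs without saving them, and is replayed later, when a long enough pause is available.

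## 5 An LP-based solution

### 5.1 LP representation

Let $C_0>0$, with $C_0\ge L$, be a guess for an upper bound on $\mathrm{OPT}_\pi$. Let $m=n+2|E|$, and scale $\omega$, $g$ and $L$ so that $C_0=m$. We then increase $g$, if necessary, so that $gr\ge L+1$. It suffices to bound the cost of our schedule with this larger $g$.

**Operations.** We form a DAG of at most $m$ *operations*, each tied to a processor.

- Each non-source node gives a compute operation.
- An edge $(x,y)$ with $\pi(x)=\pi(y)$ is kept.
- Any other edge becomes a path: $x$, a save of $x$ on $\pi(x)$, a load of $x$ on $\pi(y)$, and $y$. If $x$ is a source, the path starts at the load.
- Each sink is followed by a save on its processor.

An edge within one processor is *internal*, and its weight $w(e)$ is the memory weight of the value it carries. We write $u\prec v$ if $u$ is a proper ancestor of $v$. The *duration* of an operation is $d(u)=\lfloor cost(u)\rfloor+1$.

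**Time scales.** Let
$$T=8\Delta m,\qquad \ell=\lceil\log_2 m\rceil+1,\qquad S=16(h+1),\qquad K=2^{13}\ell^2,$$
so that $K\ge256\,S\ell$. Define
$$\Lambda_j=\lceil T^{1/h}\rceil K^j,\qquad R_0=\tfrac1{16},\qquad R_j=\Lambda_jR_{j-1},\qquad W_j=SR_j,\qquad a_j=\frac{R_{j-1}}{8\ell}.$$
Let $J\le h$ be the first index with $R_J\ge T$, and let $\Lambda=\Lambda_{h+1}$. We write $x\lesssim y$ if $x\le(\Delta\Lambda)^{O(1)}y$ with an absolute exponent. For instance, $K^J\lesssim1$ and $R_J\lesssim C_0$.

One scale is special: the time $gr$ needed to refill a cache. Let $k$ be the smallest $j\in\{1,\dots,J-1\}$ with $R_{j+1}\ge gr$, or $k=J$ if there is none. Put
$$F=R_{k+1},\qquad M=\Delta\,(r+2F/g).$$
We always have $F\le\Lambda^2gr$, and hence $M\lesssim r$. If $k<J$, we also have $gr\le F$.

**Lemma 5.1.** *If $\mathrm{OPT}_\pi\le C_0$, then there are integer start times $0\le t(u)\le T-d(u)$ with the following properties.*

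1. *If $u\prec v$, then $t(v)\ge t(u)+d(u)$. If $u$ is moreover a save, then also $t(v)\ge t(u)+L$.*
2. *For each processor and integer $\tau$, at most one of its operations has $t(u)\le\tau<t(u)+d(u)$.*
3. *For each processor and integer $\tau$, its internal edges $(u,v)$ with $t(u)\le\tau<t(v)$ and $\min\{\tau-t(u),\,t(v)-\tau\}\le F$ have total weight at most $M$.*

Evictions do not appear explicitly. Property (3) simply ignores an edge while both of its endpoints are far away in time.

**The relaxation.** For every set of at most $J+4$ operations, the LP describes a distribution on their start times, supported on assignments in the above range that satisfy (1). These distributions agree on common subsets. We also require that (2) and (3) hold in expectation after both sides are multiplied by the indicator of any assignment to at most $J$ operations. This LP has size $n^{O(h)}$, and it is feasible if $\mathrm{OPT}_\pi\le C_0$.

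We fix a solution, and use $\mathbb E$ and $\Pr$ for its local distributions. Each pointwise inequality below involves at most $J+4$ operations, so it also holds under $\mathbb E$.

### 5.2 A hierarchy of blocks

We build a tree of *blocks*. The root has level $J$, and the level drops by one in each generation. A block $B$ of level $j$ has a set $X_B$ of operations, a *center* $z_B$, an event $\mathcal E_B$, and a random *window*
$$I_B=[\,t(z_B)-W_j,\ t(z_B)+W_j\,].$$
The root contains all operations, its center is a dummy with $t=0$, and its event always holds. For a child $C$ of $B$, we set
$$\mathcal E_C=\mathcal E_B\cap\{\,|t(z_C)-t(z_B)|\le W_j/2\,\}.$$
On $\mathcal E_C$, the window $I_C$ lies inside $I_B$, at distance at least $W_j/4$ from its ends.

Let $[u,v]$ denote the interval between $t(u)$ and $t(v)$. For any two operations $u,v$, and for an internal edge $e=(u,v)$, define
$$\rho_B(u,v)=\mathbb E\big[\mathbf 1_{\mathcal E_B}\,|[u,v]\cap I_B|\big],\qquad \lambda_B(e)=\mathbb E\big[\mathbf 1_{\mathcal E_B}\,\mathbf 1_{t(v)-t(u)\le F}\,|[u,v]\cap I_B|\big].$$
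Then $\rho_B$ is a pseudometric. Both $\rho_B$ and $\lambda_B$ can only decrease from a block to its children.

We call $u$ *close to* $B$ if $\rho_B(u,z_B)\le2R_j$ and $d(u)\le8R_j$. The construction will ensure that all of $X_B$ is close to $B$, and that the centers of its children lie in $X_B$. The first condition clearly holds at the root.

**Lemma 5.2.** *Let $B$ be a block of level $j$, and let $u$ be close to $B$.*

- *(a) With probability at least $3/4$, both $\mathcal E_B$ and $|t(u)-t(z_B)|\le W_j/2$ hold.*
- *(b) If $u\prec v$, then $\rho_B(u,v)\ge\frac34d(u)$.*
- *(c) On each processor, $\sum_ew(e)\lambda_B(e)\le2W_jM$. Moreover, its operations that are close to $B$ or to a descendant of $B$ have total duration at most $3W_j$.*

**Lemma 5.3.** *In polynomial time, $X_B$ can be partitioned into cells, each with a slot number in $\{1,\dots,n_j\}$ for $n_j=33\ell^2\Lambda_j$, such that:*

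- *if $u\prec v$, then $u$ and $v$ share a cell, or $u$ has a smaller slot number;*
- *every cell has $\rho_B$-diameter at most $R_{j-1}$;*
- *every subset of $X_B$ of $\rho_B$-diameter at most $a_j$ meets at most $2\ell$ cells.*

In each cell, the operations with $d(u)>8R_{j-1}$ are called *singles* of $B$. By Lemma 5.2(b), a single has no descendant in its own cell. The remaining operations of the cell, if any, form the *core* of a child $C$, and we pick $z_C$ in this core. The core is close to $C$. Since $8R_0<1$, blocks of level 1 have only singles, so the recursion stops.

### 5.3 Choosing what to recompute

The set $X_C$ consists of the core and possibly some of its ancestors. To choose these, we define the *volume* of a block on processor $p$ as
$$\mathrm{vol}_p(B)=\sum_{v\in X_B\text{ on }p}\Big(d(v)+\frac1r\sum_{e\text{ internal, into }v}w(e)\lambda_B(e)\Big).$$
Blocks of level $k$ are called *tiles*. They will load their inputs from slow memory. For a tile, we therefore add to the volume $g$ times the weight of the internal edges on $p$ that enter $X_B$ from outside.

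**Above level $k$,** a block consists of its core only.

**At level $k$,** consider a tile $Y$ that is not the root, and let
$$\kappa_Y(u)=\mathbb E\big[\mathbf 1_{\mathcal E_Y}\min\{|t(u)-t(z_Y)|,\,F\}\big].$$
Let $N_Y$ consist of the core and all its ancestors $u$ with $\kappa_Y(u)\le2R_k$. We choose $X_Y$ between the core and $N_Y$ so that $\mathrm{vol}_p(Y)$ is minimal for every $p$. This is a separate minimum cut problem on each processor.

**Lemma 5.4.** *For each such tile $Y$, all operations of $N_Y$ are close to $Y$ and have $\kappa_Y\le2R_k$. For every block $A$ of level $i\ge k$ and every $p$, the tiles in the subtree of $A$ have total volume $\lesssim R_i$ on $p$.*

This is the key step. For each ancestor $A$, the proof exhibits a different family of cheap cuts, adapted to the time scale of $A$. The minimum cuts are at least as good as all of these families at once.

**Below level $k$,** the inputs of a block will be kept in cache.

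**Lemma 5.5.** *Let $B$ have level $j\le k$. We can efficiently extend the core of each child $C$ by some of its ancestors in $X_B$, such that:*

- *all of $X_C$ is close to $C$;*
- *each operation belongs to at most $2\ell$ children;*
- *on each processor $p$, the internal edges from $X_B\setminus X_C$ into $X_C$, summed over all children $C$, have weight $\lesssim r\cdot\mathrm{vol}_p(B)/R_j$.*

### 5.4 From blocks to a schedule

We divide time into nested *frames*. There is one frame of level $J$, which holds the root. A frame of level $j$ consists of $2n_j$ consecutive frames of level $j-1$. Each block of level $j$ draws an independent uniform delay $\xi\in\{0,\dots,n_j-1\}$. Its children and singles of slot $s$ go to subframe $s+\xi$ of its own frame.

**Lemma 5.6.** *With probability at least $1/2$, the following holds for all processors $p$, all levels $j\le i$ and all frames of level $i$. The blocks of level $j$ inside the frame have total volume $\lesssim R_i$ on $p$.*

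The schedule runs through the frames in order. All work happens in *stages* of two kinds.

1. Before each frame of level $k$, every processor loads the values on the internal edges entering the tiles of that frame.
2. After each subframe of a level-$j$ frame, there is an *interlude*, where the singles assigned to this subframe are executed. If $j>k$, each single loads its inputs and saves its result.

**Caching.** Each block $B$ of level at most $k$ has a *list* of values. It contains the inputs of the singles of $B$, and the values on the edges counted in Lemma 5.5. The list of a tile also contains the values loaded for it. After each operation, a processor deletes all values that are not on the list of a block whose frame is in progress.

**Replays.** A tile *requests* the values on its entering internal edges, and a single of a block above level $k$ requests its inputs. A request always concerns an operation $u$ on the same processor. If $u$ is a single of a block above level $k$, then its result is saved anyway.

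Otherwise, $u$ lies in the core of a unique tile $Y$. Let $A$ be the lowest block whose subtree contains both $Y$ and the requester, and let $C$ be the child of $A$ on the way to $Y$. The request is served at the start of the interlude that follows the frame of $C$. The processor reloads its inputs of $Y$, repeats its own part of the execution of $Y$, and saves the requested values as they appear. A tile is replayed at most once per interlude, and tiles are replayed one after another. Throughout, we skip saves of values that are already in slow memory.

For the synchronous model, we need one more step.

**Lemma 5.7.** *Assume that the stages have total length $\lesssim C_0$, where the length of a stage is the largest cost incurred in it by a processor. With $r$ additional cache, they can be arranged into supersteps of total synchronous cost $\lesssim C_0$.*

**Proof of Theorem 4.1.** We assume the event of Lemma 5.6.

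*Validity.* By induction on the level, all of $X_B$ is executed during the frame of $B$. We claim that every ancestor of $X_B$ outside $X_B$ is executed before this frame starts. This is trivial at the root.

Consider a child $C$ of $B$, and an ancestor $u\notin X_C$ of $X_C$. Then $u$ is an ancestor of the core of $C$, so it is not a single of the same cell. Hence $u$ is outside $X_B$ or has an earlier slot, and the claim follows for $C$. The same argument applies to the ancestors of a single. These may also lie in the core of its cell, whose frame ends just before the interlude.

Thus every load operation has its save, if it has one, in an earlier stage. The same ordering shows that every request is served before it is needed. A replay only loads values that have been loaded before.

Inside a tile, an internal edge entering $X_C$ is either counted in the list of the parent $B$, or it also enters $X_B$. By induction, its value is in cache during the frame of $C$. The inputs of a single of $B$ are on the list of $B$, so they are also present when needed.

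*Memory.* A single of a level-$j$ block has inputs of weight at most $r$ and duration above $8R_{j-1}$. Together with Lemma 5.5, this shows that the list of $B$ weighs $\lesssim r\cdot\mathrm{vol}_p(B)/R_j$ on $p$. This also covers the loaded inputs of a tile, since they weigh at most $\mathrm{vol}_p(B)/g$ and $R_k\lesssim gr$.

One frame per level is in progress at any time. By Lemma 5.6, all current lists together weigh $\lesssim r$. A replay needs no more memory than the original run, and a single above level $k$ needs at most $r$.

*Cost.* By Lemma 5.6, a stage of the first kind has length $\lesssim R_k$. Consider an interlude in a level-$j$ frame.

- Its singles have total duration $\lesssim R_j$ on each processor.
- A single above level $k$ has I/O cost at most $2gr\le2F\lesssim d(u)$.
- Each operation executed in a replay is a single of some block, and is counted in the volume of that block. The reloaded inputs are counted in the volume of the tile.
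- Each request served here comes from a tile or a single inside the same level-$j$ frame. Serving it costs no more than the requester's own load.

By Lemma 5.6, all these contributions are $\lesssim R_j$. There are at most $(66\ell^2)^JR_J/R_{j-1}$ frames of level $j-1$. Summing over the levels, the stages have total length $\lesssim R_J\lesssim C_0$. This bounds the asynchronous cost, and Lemma 5.7 handles the synchronous cost.

*The guess.* Let $c$ be the smallest positive cost of a step or a synchronization in the input. If there is none, all schedules are free. Otherwise, we try the powers of two from $\max\{L,\,c/(4\beta)\}$ up to twice the cost of a trivial schedule, and use the smallest $C_0$ with a feasible LP. If $\mathrm{OPT}_\pi>0$, then $C_0\le2\,\mathrm{OPT}_\pi$. If $\mathrm{OPT}_\pi=0$, then our schedule costs less than $c$, so it is free.

Finally, $(\Delta\Lambda)^{O(1)}$ has the form claimed for $\beta$. ∎

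## 6 The need for recomputation

We now show that the situation is very different if the output must be one-shot.

**Theorem 6.1.** *Fix $0<\varepsilon<1$, and let $\alpha=2^{\log^{1-\varepsilon}n}$. Consider MBSP instances with in- and out-degree at most 2, $\omega\equiv1$ and $L=0$, given together with a placement $\pi$ and a number $C_0$. It is NP-hard to distinguish the following two cases.*

- *A one-shot schedule that follows $\pi$, with caches of size $r$, has synchronous cost at most $C_0$.*
- *Every one-shot schedule, with any placement on any number of processors with caches of size $\alpha r$, has asynchronous cost above $\gamma\,C_0$.*

*This holds with $\gamma=\alpha$ for $\mu\equiv1$, and with $\gamma=n^{1-\varepsilon}$ for memory weights in $\{0,1\}$.*

The factor $2^{O(\sqrt{\log n\log\log n})}$ is eventually below $2^{\log^{2/3}n}$. Hence a version of Theorem 4.1 with one-shot output would give randomized quasi-polynomial algorithms for NP.

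On a high level, the processors pass a token to each other in turn. I/O before the first turn or after the last turn is cheap, because all processors do it in parallel. I/O during a turn delays everyone, and avoiding it requires solving a hard problem.

**Proof.** We use the following result of Dinur and Safra [7]. Consider a monotone formula of size $s$ that is an AND of *clauses*, where a clause is an OR of *terms*, and a term is an AND of variables. Given an integer $b\ge1$, it is NP-hard to distinguish whether $b$ true variables can satisfy the formula, or more than $2^{\log^{1-\varepsilon/2}s}\cdot b$ are needed.

Let $q$ be the largest integer with $4q^2\le2^{\log^{1-\varepsilon/2}s}$. We may assume that $s$ is large. Put $H=20s$ and $r=(b+2)H$.

*The gadget.* A *ladder* consists of a front path and a back path of equal length, with an edge from each front node to the corresponding back node. A gadget has a source, a *token* node, a ladder of length $H$ for each variable, and a ladder of length $q^2(r+1)+1$ for each term. We add the following *links*.

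- The source points to the first front node of each variable.
- The last front node of a variable points to the first front node of each term containing it.
- The terms of each clause are ordered cyclically. The last front node of a term points to the first back node of the next term, and also to the token.
- The back paths of all variables are joined into one path, which leads to the token.

There are at most $6s$ links. Where several links enter or leave the same node, we route them through a binary tree of new nodes. This preserves reachability, and all degrees become at most 2. Call the new nodes, the tails of links and the sinks *ports*. There are at most $H$ ports.

We take $P$ copies of the gadget. The joined back path of copy $i$ starts from the token of copy $i-1$, or from an extra source token if $i=1$. All nodes other than tokens have memory weight 1. The placement puts copy $i$ on processor $i$. Let $N$ be the size of a gadget.

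*Completeness.* Take a satisfying set of at most $b$ variables, and choose a true term in each clause. Ports are never deleted from cache.

First, all processors work in lockstep. They compute and keep the front paths of the true variables. They then compute the front paths of the chosen terms, saving each node.

Next, the processors take turns. A processor loads the previous token and goes through the variable ladders. For a false variable, it computes the two paths side by side. In each clause, it then handles the unchosen terms side by side in the same way, in cyclic order starting after the chosen term. It ends its turn by computing and saving its token.

Finally, again in lockstep, the processors compute the back paths of the chosen terms, loading one front node at a time, and save the sinks.

This uses at most $bH+H+4\le r$ cache. The two lockstep parts together cost at most $3Ng$, and each turn costs at most $N+2g\cdot\mu(\text{token})$.

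*Soundness.* Consider any asynchronous one-shot schedule with caches of size $qr$. Define turn $i$ as the time between the completions of tokens $i-1$ and $i$. Suppose that some turn is shorter than $qg$.

A path within the gadget that is computed during this turn uses at most $q$ processors, since changing the processor takes time $2g$. Each processor also finishes at most $q$ I/O steps on non-token values during the turn.

In each clause, some term finishes its front path before its back path starts. Otherwise, each back path would start strictly before the next one, all around the cycle. Consider such a term, and suppose that its front path starts during the turn. This path precedes the token, so it also ends during the turn. At that moment, none of its values has been used by the back path, so each of them is cached or has been saved. This allows at most $q(qr+q)$ values, which is less than the length of the path. Hence the front path starts before the turn.

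Call a variable true if its front path is finished before the turn. We have shown that each clause has a true term. The joined back path is computed during the turn, on at most $q$ processors. Each front node of a true variable is therefore in one of their caches when the turn starts, or arrives by a load that ends during the turn. The number of true variables is thus at most
$$q(qr+q)/H\le q^2(b+3)\le4q^2b .$$
In the negative case of the formula this is impossible. All turns then last at least $qg$, and the cost is at least $qgP$.

*Parameters.* For tokens of weight 1, take $P=g=N$ and $C_0=6Pg$. The gap is $q/6$. For tokens of weight 0, take $P=N^{\lceil2/\varepsilon\rceil}$, $g=NP$ and $C_0=4Ng$. The gap is $qP/(4N)>n^{1-\varepsilon}$. In both cases $n=NP+1$ is polynomial in $s$, so $q/6>\alpha$ for large $s$. ∎

## 7 Conclusion

For a given placement of a bounded out-degree DAG, timing and memory management can be optimized jointly in randomized quasi-polynomial time. Compared to the best one-shot schedule, we lose a subpolynomial factor in cost and in cache size. Under a standard complexity assumption, this is only possible because the algorithm may recompute values.

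The main open question is whether the placement can be included as well. It would also be interesting to reduce the loss to a polylogarithmic factor, and to find a practical method that follows the same principle without solving such a large LP.

## A Proof details

### A.1 Proof of Lemma 5.1

Take an optimal one-shot schedule and remove useless I/O steps. Each non-source is now saved at most once, by the processor that computes it. Each load is the last load of its value before some use. This leaves at most $m$ I/O steps, and at most $2m$ steps other than deletions.

Increasing $g$ adds at most $(L+1)/r$ to it. The term $1/r$ adds at most 1 per I/O step. The term $L/r$ adds at most $2L$ per superstep, since a processor saves at most $r$ and loads at most $r$ in a superstep. The cost thus stays below $4m$.

View the schedule as an asynchronous one, where a load must also wait for time $L$ after its save. The makespan is at most $4m$, since the synchronization of a superstep can be placed between its save and load phases.

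Now repeat each I/O step $\Delta$ times in a row, and let a load wait for all repetitions of its save. Give each step the duration $\lfloor cost\rfloor+1$, and round the waiting time up. The longest path has length at most $\Delta(4m+2m)+m\le T$, and all start times are integers.

For the $i$-th outgoing edge $(x,y)$ of a node $x$, its save operation is the $i$-th repetition of the save of $x$. Its load operation is the $i$-th repetition of the last load of $x$ on $\pi(y)$ before $y$. The save of a sink is its first repetition. This gives (1) and (2).

For (3), count a value as cached from the start of the step that brings it into cache. The values cached during $[\tau,\tau+1)$ weigh at most $r$. Consider an edge $(u,v)$ counted in (3) whose value is not cached at this time.

A value stays in cache until its only save, and also from its last load until its use. Hence $u$ and $v$ are both compute operations. The value is saved within $[t(u),\tau]$ and loaded within $[\tau,t(v)]$. One of these two steps lies within $[\tau-F,\tau+F]$, so such values weigh at most $2F/g$ in total. Each value is carried by at most $\Delta$ internal edges of one processor, which gives the bound $M$. ∎

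### A.2 Proof of Lemma 5.2

By Markov's inequality,
$$\Pr\big[\mathcal E_B\text{ and }|t(u)-t(z_B)|>W_j/2\big]\le\frac{2R_j}{W_j/2}=\frac4S .$$
The same bound applies to each center relative to its parent block. Summing along the path from the root, the failure probability in (a) is at most $4J/S\le1/4$.

We have $d(u)\le8R_j\le W_j/2$. On the event in (a), the interval $[t(u),t(u)+d(u)]$ therefore lies in $I_B$. Together with (1), this gives (b).

If $u$ is close to a descendant of $B$, then the same interval lies in $I_B$, and $\mathcal E_B$ holds, with probability at least $3/4$. Summing (2) over the $2W_j$ unit intervals of $I_B$ bounds the total duration by $\frac43\cdot2W_j\le3W_j$. Summing (3) over the same intervals gives the bound on $\lambda_B$. ∎

### A.3 Proof of Lemma 5.3

Write $a=a_j$ and $\rho=\rho_B$, and let
$$\varphi(u)=\mathbb E\big[\mathbf 1_{\mathcal E_B}\,|(-\infty,t(u)]\cap I_B|\big].$$
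Then $|\varphi(u)-\varphi(v)|\le\rho(u,v)$, and $\varphi(v)-\varphi(u)=\rho(u,v)$ if $u\prec v$. The values of $\varphi$ on $X_B$ span at most $4R_j$. We split this range into at most $33\ell\Lambda_j$ *slabs* of length $a$.

Independently of the slabs, we form colored clusters. For each color, start with all unclustered points. Around any remaining point, grow a ball from radius 0 in steps of $3a$, until the next step would at most double its size. Make this ball a cluster, set aside the points of the next step, and continue with the rest.

Each color clusters at least half of the unclustered points, so $\ell$ colors suffice. A cluster has radius at most $3a(\ell-1)$, and clusters of the same color are more than $3a$ apart. Their $a$-neighborhoods thus have diameter at most $6a\ell\le R_{j-1}$, and are more than $a$ apart.

Assign $v$ to the cluster of smallest color whose $a$-neighborhood contains $v$ and all ancestors of $v$ in the same slab. Such a cluster exists, since the cluster containing $v$ qualifies. A cell consists of the operations with the same slab and the same assigned cluster. The slots are the pairs (slab, color), in lexicographic order.

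If $u\prec v$ lie in different slabs, then $u$ has the smaller slot. If they lie in the same slab, then the cluster assigned to $v$ also qualifies for $u$. Hence $u$ is assigned to this cluster or to a smaller color.

Finally, a set of diameter at most $a$ meets at most two slabs, and at most one neighborhood of each color. ∎

### A.4 Proof of Lemma 5.4

If $k=J$, then the root is the only tile, and Lemma 5.2(c) gives the claim. Assume $k<J$.

*Closeness.* On $\mathcal E_Y$, the point $t(z_Y)$ is at distance at least $W_{k+1}/2\ge F$ from the ends of the window of every proper ancestor of $Y$. For $v$ in the core, $\kappa_Y(v)$ is therefore at most the distance of $v$ and $z_Y$ in the parent's metric. Hence $\kappa_Y(v)\le R_k$.

Since $W_k\le F$, every $u\in N_Y$ has $\rho_Y(u,z_Y)\le\kappa_Y(u)\le2R_k$. If $u\prec v$ for some $v$ in the core, then
$$\tfrac34\min\{d(u),F\}\le\kappa_Y(u)+\kappa_Y(v)\le3R_k .$$
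As $F>4R_k$, we get $d(u)\le4R_k$. Thus all of $N_Y$ is close to $Y$.

*A metric adapted to $A$.* Let $A'$ be the parent of $A$, or $A'=A$ if $A$ is the root. Let $\eta(u)$ be the distance from $t(u)$ to the complement of $I_{A'}$, and define
$$\delta(u,v)=\min\{\,|t(u)-t(v)|,\ F,\ \eta(u)+\eta(v)\,\},\qquad D(u,v)=\mathbb E\big[\mathbf 1_{\mathcal E_{A'}}\,\delta(u,v)\big].$$
This is the distance obtained by contracting the complement of $I_{A'}$ to a point and truncating at $F$. In particular, $D$ is a pseudometric.

For an internal edge, $\delta$ vanishes unless an endpoint lies in $I_{A'}$. In that case, $\delta$ is at most the number of integers $\tau$ within distance $F$ of $I_{A'}$ at which (3) counts the edge. Hence, on each processor,
$$\sum_ew(e)D(e)\le M\,(2W_{i+1}+2F+1)\lesssim rR_i. \tag{A1}$$

*Candidate cuts.* Let $\theta_0=F/(64S\ell\Lambda)\le R_k$. For a tile $Y$ in the subtree of $A$ and $\theta\in[0,\theta_0]$, let $X_Y^\theta$ consist of the core and those of its ancestors that are within $D$-distance $\theta$ of the core.

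On $\mathcal E_Y$ we have $\eta(z_Y)\ge F$, so $\delta(u,z_Y)=\min\{|t(u)-t(z_Y)|,F\}$. The triangle inequality gives $\kappa_Y(u)\le\kappa_Y(v)+D(u,v)$. Therefore $X_Y^\theta\subseteq N_Y$, so $X_Y^\theta$ is a valid choice for $X_Y$.

*Overlap.* We claim that each operation $u$ lies in at most $(2\ell)^J$ of the sets $X_Y^{\theta_0}$. This is trivial if $A$ is a tile. Otherwise, let
$$U=\{v\in X_A: D(u,v)\le\theta_0\}.$$
By Lemma 5.3, it suffices to show that $U\cap X_B$ has $\rho_B$-diameter at most $a_j$, for every block $B$ of level $j>k$ in the subtree of $A$.

Let $v,v'\in U\cap X_B$. First assume $A'\ne A$. On $\mathcal E_B$, we have
$$|[v,v']\cap I_B|\le2W_j\left(\frac{\delta(v,v')}F+\frac{|[v,v']\cap I_{A'}|}{W_{i+1}}\right). \tag{A2}$$
Indeed, if $\delta(v,v')$ equals $|t(v)-t(v')|$ or $F$, then the first term suffices, since $2W_j\ge F$. Otherwise $\eta(v)+\eta(v')<F$. The window $I_B$ is at distance at least $W_{i+1}/4\ge F$ from the ends of $I_{A'}$. The left side is then zero unless the two times lie on opposite sides of $I_B$. In that case, $[v,v']$ covers at least $2W_{i+1}-F\ge W_{i+1}$ of $I_{A'}$, and the second term suffices.

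Both $v$ and $v'$ lie in one cell of $A'$, so $\rho_{A'}(v,v')\le R_i$. Taking expectations in (A2), and using $\Lambda_{i+1}\ge K\Lambda_j$, we obtain
$$\rho_B(v,v')\le\frac{4SR_j\theta_0}F+\frac{2R_j}{\Lambda_{i+1}}\le\frac{R_{j-1}}{16\ell}+\frac{2R_{j-1}}K\le a_j .$$
If $A'=A$ is the root, then $\eta\ge W_J-T\ge F$ everywhere, so (A2) holds without its second term. This proves the claim.

*Total volume.* Choose $\theta$ uniformly from $[0,\theta_0]$. An internal edge $e$ enters $X_Y^\theta$ with probability at most $D(e)/\theta_0$, and only if its head is in $X_Y^{\theta_0}$. With the candidate sets, the expected total volume on $p$ is therefore at most
$$(2\ell)^J\Big(3W_i+\frac{2W_iM}r+\frac g{\theta_0}\sum_ew(e)D(e)\Big).$$
Here the first two terms come from Lemma 5.2(c), applied to $A$. By (A1) and $gr\le F$, the whole expression is $\lesssim R_i$. The sets $X_Y$ minimize the volumes, so they satisfy the same bound. ∎

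### A.5 Proof of Lemma 5.5

For a child $C$ and $\theta\in[0,a_j/4]$, let $X_C^\theta$ consist of the operations that reach the core of $C$ by a path of internal edges in $X_B$ of total $\lambda_B$-length at most $\theta$.

Consider such a path from $u$ to a core operation $v$. If $t(v)-t(u)\le F$, then every edge of the path also spans at most $F$. Applying this to one edge at a time and summing gives
$$\rho_B(u,v)\le\theta+2W_j\cdot\Pr\big[\mathcal E_B\text{ and }t(v)-t(u)>F\big].$$

If $k=J$, this probability is 0, since $F>T$. Otherwise, let $Y$ be the tile whose subtree contains $B$. Then $u,v\in N_Y$ and $\mathcal E_B\subseteq\mathcal E_Y$, so the probability is at most
$$\frac{\kappa_Y(u)+\kappa_Y(v)}{F}\le\frac4{\Lambda_{k+1}} .$$
Since $\Lambda_{k+1}\ge K\Lambda_j$, we get
$$\rho_B(u,v)\le\frac{a_j}4+\frac{8SR_{j-1}}K\le\frac{a_j}2 .$$

It follows that $\rho_C(u,z_C)\le\rho_B(u,z_C)\le2R_{j-1}$. If $u$ is not in the core, Lemma 5.2(b) also gives $d(u)\le8R_{j-1}$. Hence $u$ is close to $C$. The $\rho_B$-ball of radius $a_j/2$ around $u$ meets at most $2\ell$ cells, so $u$ lies in at most $2\ell$ of the sets $X_C^{a_j/4}$.

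For a uniformly random $\theta$, an internal edge $e$ within $X_B$ enters $X_C^\theta$ with probability at most $4\lambda_B(e)/a_j$, and only if its head is in $X_C^{a_j/4}$. We choose the best $\theta$ separately for each child and each processor. The total entering weight on $p$ is then at most
$$2\ell\cdot\frac4{a_j}\cdot r\cdot\mathrm{vol}_p(B)\lesssim r\cdot\mathrm{vol}_p(B)/R_j .$$
∎

### A.6 Proof of Lemma 5.6

We first show that for any block $A$ of level $i\ge j$, the level-$j$ blocks in its subtree have total volume at most $ZR_i$ on $p$, for some $Z\lesssim1$.

- If $j>k$, these blocks are disjoint subsets of $X_A$, and Lemma 5.2(c) applies.
- If $j=k$, this is Lemma 5.4.
- If $j<k$, then by Lemma 5.5, the total volume grows by a factor of at most $2\ell$ per level below $\min\{i,k\}$. At that level, Lemma 5.2(c) or Lemma 5.4 applies.

Now fix $p$ and $j$. Let $Q_i$ be the largest volume of level-$j$ blocks inside a frame of level $i$. Then $Q_J\le ZR_J$.

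For $i>j$, condition on the delays above level $i$. The level-$i$ blocks in a frame contribute independently to a fixed subframe. Each contribution is at most $ZR_i$, and their expected sum is at most $Q_i/n_i$.

A sum of independent variables in $[0,z]$ exceeds twice its mean plus $xz$ with probability at most $e^{-x}$. The number of frames, levels and processors in use is polynomial in $m$. A union bound with $x=O(\ell)$ thus shows that, with probability at least $1/2$, we always have
$$Q_{i-1}\le2Q_i/n_i+O(\ell)\cdot ZR_i .$$
Since $n_i\ge4\Lambda_i$, this gives
$$\frac{Q_{i-1}}{R_{i-1}}\le\frac12\cdot\frac{Q_i}{R_i}+O(\ell Z\Lambda).$$
Hence $Q_i\lesssim R_i$ for all $i\ge j$. ∎

### A.7 Proof of Lemma 5.7

Let $L'=L+1$. We first merge stages so that only $\lesssim C_0/L'$ remain.

Let $q\ge1$ be the largest level with $8R_q<L$. If there is none, then $L'\lesssim1$, and no merging is needed. Otherwise $q<J$ and $L'\lesssim R_q$, and we merge all stages inside each frame of level $q$.

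In a merged stage, no processor needs a save performed by another processor in the same stage. To see this, let $B$ have level $q$, and suppose that a save $u\in X_B$ has a descendant $v\in X_B$. By (1) and Lemma 5.2(a),
$$\rho_B(u,v)\ge\tfrac34\min\{L,\,W_q/2\}\ge6R_q .$$
This is impossible, as $X_B$ has diameter at most $4R_q$. Every operation executed or requested for $B$ is in $X_B$ or is an ancestor of it. Any save that precedes such an operation is therefore outside $X_B$, and is executed before the frame starts.

Now consider a stage of length $\sigma$. On each processor, we cut its steps into *pieces*. A step of cost above $L'$ is a piece by itself. The other steps are grouped greedily into maximal runs of cost at most $L'$. Two consecutive pieces together cost more than $L'$, so there are at most $2\sigma/L'+1$ pieces. Since $gr\ge L'$, each piece transfers at most $r$ data.

A piece can be executed in two supersteps. The first does its loads, and the second does its computations and saves. All transferred values stay in cache until the piece ends, so a value saved within the piece need not be reloaded. This takes at most $r$ additional cache.

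It remains to align the expensive pieces of different processors. Give each piece an interval $(x,y]$ whose length is its cost plus $L'$, and place these intervals consecutively in $(0,\,3\sigma+L']$. Assign the piece to a *round* $i$ with $iL'\in(x,y]$, choosing $i$ to be divisible by the highest possible power of two. Call this power $2^{\nu(i)}$.

The pieces of one processor get strictly increasing rounds. A piece in round $i$ costs less than $2^{\nu(i)+1}L'$, since otherwise its interval would contain a multiple of $2^{\nu(i)+1}L'$. Round $i$ thus has synchronous cost $O(2^{\nu(i)}L')$.

Summing over $i\le3\sigma/L'+1$, the stage costs $O\big((\sigma+L')\log(\sigma+2)\big)$. Summing over the $\lesssim C_0/L'$ stages completes the proof. ∎
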